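# A nonnegativity constraint can lower the order of convergence of ℓ₂–ℓ₂ deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Images are nonnegative, and regularized solutions of deblurring problems are often required to be nonnegative too. This paper asks whether this correct information can lower the order of convergence. We consider ℓ₂–ℓ₂ (Tikhonov) regularization of periodic deconvolution for functions of $d$ variables. The blurring operator $A$ is such that $(A^*A)^{-1}$ has a smooth elliptic symbol of order $2s>d+2$. The object $f$ is smooth, and each of its derivatives is $O(f^{1-\varepsilon})$ for every $\varepsilon\in(0,1)$. Without the constraint, the $L^2$ error is $O(\delta^{2/3})$ at noise level $\delta$. With the constraint, two cases occur. If the kernel of $(A^*A)^{-1}$ is nonpositive away from the origin, then the order $2/3$ is retained. Otherwise, the supremum of the orders that hold for all these objects is exactly $(d+4)/(2d+6)$, even when the regularization parameter is chosen optimally. For two-dimensional images this is $3/5$. The loss comes from narrow spikes that the constraint creates in dark regions.

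Keywords: constrained minimization, ill-posed problem, convergence rate, saturation, modulus-based method

## 1. Introduction

Consider the restoration of a nonnegative object $f$ from blurred and noisy data $b$ with $\|b-Af\|_2\leqslant\delta$. Two standard approximations of $f$ are

$$
x_\mu(b)=\arg\min_{x}\left\{\|Ax-b\|_2^2+\mu\|x\|_2^2\right\},\qquad 
x_\mu^+(b)=\arg\min_{x\geqslant0}\left\{\|Ax-b\|_2^2+\mu\|x\|_2^2\right\},\tag{1}
$$

where $\mu>0$. They are the case $p=q=2$ of the unconstrained and constrained $\ell_p$–$\ell_q$ models of Buccini, Pasha and Reichel [1], with the identity or a tight frame as regularization operator. The constrained problem can be solved by modulus-based iterations [1, 2].

The extra work is motivated in [1] by the expectation that a constraint satisfied by $f$ improves the restoration. The experiments reported there support this expectation. They use $q=0.1$, objects on a black background, and the value of $\mu$ that gives the smallest error. We make the same comparison for (1) as $\delta\to0$. Define

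$$
\mathcal E^+(\delta)=\sup_{\|b-Af\|_2\leqslant\delta}\ \inf_{\mu>0}\|x_\mu^+(b)-f\|_2,
$$

and define $\mathcal E(\delta)$ in the same way with $x_\mu$. We let $A$ be a convolution operator on the $d$-dimensional torus, the continuous counterpart of the block circulant matrices of [1].

If $f\in\mathcal R(A^*A)$, then $\mathcal E(\delta)=O(\delta^{2/3})$; see [3]. The same bound holds for $\max\{x_\mu,0\}$, which is the starting vector of the modulus-based iterations in [1, algorithm 3]. Our question is whether the constrained solution, which these iterations compute, is as accurate as their starting vector.

We answer this question when $(A^*A)^{-1}$ has a smooth elliptic symbol of order $2s>d+2$ and $f$ belongs to a class $\mathcal F$ of smooth objects that fade into the background; see definitions 1 and 2. Let

$$
\theta=\frac{d+4}{2d+4},\qquad \gamma=\frac{2\theta}{2\theta+1}=\frac{d+4}{2d+6}.
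$$

Under these assumptions, $\mathcal E^+(\delta)=O(\delta^{\gamma-\varepsilon})$ for every $\varepsilon>0$. If the kernel of $(A^*A)^{-1}$ is nonpositive away from the origin, then $\mathcal E^+(\delta)=O(\delta^{2/3})$. For each of the remaining operators there is an $f\in\mathcal F$ such that $\mathcal E^+(\delta)\geqslant\delta^{\gamma+\varepsilon}$ for every $\varepsilon>0$ and all sufficiently small $\delta$. Thus the blur decides whether order is lost, and the dimension alone decides how much.

The closest earlier work is due to Neubauer [4]; see also [3, section 5.4] and [5, 6]. For a general closed convex constraint set, it gives the rate $O(\delta^{1/2})$ under a projected source condition. The rate $O(\delta^{2/3})$ is obtained under smoothness assumptions on the boundary of the set, which the nonnegative cone of $L^2$ does not satisfy. Grasmair [7] derives higher orders for convex penalties from an additional variational inequality for the dual problem. Our upper bound improves the exponent $1/2$ in every dimension for the problems considered here. Our lower bound shows that no Hölder source condition can improve it for all operators.

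Two related effects are known. In finite-dimensional statistical estimation, a correct constraint can increase the risk [8, 9]. Moreover, nonnegative least-squares solutions without a penalty tend to be sparse; see [10, section 3.5]. We are not aware of an earlier determination of the order that a nonnegativity constraint can cost in Tikhonov regularization. The proofs use Nash's inequality [11], a weighted form of Gårding's inequality, and a gain of one derivative of the kind known for obstacle problems of higher order [12].

Section 2 states the assumptions and derives the equation on which the analysis rests. Upper bounds are proved in section 3 and lower bounds in section 4. Section 5 presents analytic examples, and section 6 discusses the scope of the results.

## 2. Blurring operators and the modulus equation

We work with real functions on $\mathbb T=\mathbb R^d/(2\pi\mathbb Z)^d$. The $L^p$ norm is $\|\cdot\|_p$, the $L^2$ inner product is $\langle\cdot,\cdot\rangle$, and $v_\pm=\max\{\pm v,0\}$. Fourier coefficients are normalized so that $\|v\|_{H^t}^2=\sum_{k\in\mathbb Z^d}(1+|k|^2)^t|\hat v(k)|^2$. Unless stated otherwise, positive constants $c$ and $C$ may depend on $A$, $f$ and $\varepsilon$, but not on $\mu$ or $\delta$.

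Fix a radial function $\zeta\in C_c^\infty(B(0,1))$ with $0\leqslant\zeta\leqslant1$ and $\zeta=1$ on $B(0,1/2)$. For $0<r\leqslant1$, let $\zeta_{\bar y,r}(y)=\zeta((y-\bar y)/r)$.

**Definition 1.** A real convolution operator $A$ on $L^2(\mathbb T)$ with Fourier multiplier $a(k)$ is *admissible* if $|a(k)|^{-2}=\lambda(k)$ for an even function $\lambda\in C^\infty(\mathbb R^d)$ that satisfies

$$
\lambda(\xi)\geqslant c(1+|\xi|)^{2s},\qquad|\partial^\alpha\lambda(\xi)|\leqslant C_\alpha(1+|\xi|)^{2s-|\alpha|}\quad\text{for all }\alpha,\tag{2}
$$

with some $s>1+d/2$.

Throughout, $A$ is admissible and $\Lambda=(A^*A)^{-1}$. The norm $\|v\|_\Lambda=\langle\Lambda v,v\rangle^{1/2}$ is equivalent to that of $H^s$, and $H^s$ is embedded in $C^1$.

Let $\kappa_0$ be the convolution kernel on $\mathbb R^d$ with symbol $\lambda$. The upper bounds in (2) imply that $\kappa_0$ is smooth away from the origin and that $|\kappa_0(y)|\leqslant C_N|y|^{-d-2s-N}$ for all $N\geqslant0$; see [13, chapter VI, section 4]. The kernel $\kappa$ of $\Lambda$ is the periodization of $\kappa_0$. It is even, and

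$$
\Lambda v(y)=\int_{\mathbb T}\kappa(y-y')v(y')\,dy'\quad(y\notin\operatorname{supp}v),\qquad|\kappa(y)|\leqslant C|y|^{-d-2s}.\tag{3}
$$

**Definition 2.** The class $\mathcal F$ consists of the nonnegative $f\in C^\infty(\mathbb T)$ such that $|\partial^\alpha f|\leqslant C_{\alpha,\varepsilon}f^{1-\varepsilon}$ for all $\alpha$ and all $0<\varepsilon<1$.

This class contains the positive smooth functions and the standard bump functions, which equal $\exp(-1/(r^2-|y-\bar y|^2))$ on $B(\bar y,r)$ and vanish elsewhere. It is closed under sums and products. Its elements lie in $\mathcal R((A^*A)^\nu)$ for every $\nu>0$.

**Lemma 3.** *Let $\mu>0$.*

(a) *For all $b,b'\in L^2$, we have $\|x_\mu^+(b)-x_\mu^+(b')\|_2\leqslant\|b-b'\|_2/(2\sqrt\mu)$.*

(b) *Let $f\geqslant0$ be smooth, and let $x=x_\mu^+(Af)$. Then $x=z_+$, where $z\in H^{2s}$ satisfies*

$$
\mu\Lambda z+z_+=f.\tag{4}
$$

*The functions $h=x-f$, $u=z-f$ and $w=\Lambda f$ satisfy*

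$$
\mu\Lambda u+h=-\mu w,\qquad h=\max\{u,-f\},\qquad hu=h^2+fz_-,\tag{5}
$$

$$
\|u\|_{H^s}+\|z\|_{H^s}\leqslant C,\qquad\int hu\leqslant C\mu,\qquad\Big|\int h\Big|\leqslant C\mu,\tag{6}
$$

*where $C$ depends only on $A$ and on a bound for $\|f\|_{H^s}$.*

**Proof.** Let $v$ be the difference of the minimizers in (a). Adding their variational inequalities gives
$$
\|Av\|_2^2+\mu\|v\|_2^2\leqslant\langle b-b',Av\rangle\leqslant\|Av\|_2^2+\tfrac14\|b-b'\|_2^2.
$$

For (b), put $z=\mu^{-1}A^*A(f-x)$. The optimality conditions are $x\geqslant0$, $x-z\geqslant0$ and $x(x-z)=0$, that is, $x=z_+$. This gives (4), and (5) follows since $u=h-z_-$. Pairing the first equation in (5) with $u$ yields
$$
\mu\|u\|_\Lambda^2+\int hu\leqslant\mu\|f\|_\Lambda\|u\|_\Lambda .
$$
As $hu\geqslant0$, the first two bounds in (6) follow. Finally, $\int h=-\mu\lambda(0)\int z$. □

Equation (4) is the modulus equation [1, equation (15)] with $D=\mu I$, and $z/2$ is the modulus variable. We keep the notation $x,z,h,u,w$ of lemma 3(b) for the rest of the paper.

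One identity will be used several times. Let $\tilde h$ and $\tilde u\leqslant0$ be arbitrary functions, and put $\tilde x=f+\tilde h$. Since $h-\tilde h=x-\tilde x$, $u=h-z_-$ and $xz_-=0$,

$$
(h-\tilde h)(u-\tilde u)=(h-\tilde h)h+\tilde xz_-+(x-\tilde x)|\tilde u|.\tag{7}
$$

In particular,

$$
(h-\tilde h)(u-\tilde u)\geqslant-\tfrac14\tilde h^2-\tilde x|\tilde u|\qquad\text{wherever }\tilde x\geqslant0.\tag{8}
$$

## 3. Convergence rates

In this section $f\in\mathcal F$, $0<\varepsilon<1/2$, and $\mu$ is sufficiently small. We estimate $\|\nabla h\|_2$ and $\|h\|_1$, and then combine the two bounds.

**Lemma 4.** *We have $\|\nabla h\|_2^2+\mu\|u\|_{H^{s+1}}^2\leqslant C\mu^{1-\varepsilon}$.*

**Proof.** Since $z_+\in H^1$, equation (4) gives $z\in H^{2s+1}$. Differentiate the first equation in (5), pair with $\partial_iu$, and sum over $i$. Because $\nabla z_+\cdot\nabla z_-=0$ almost everywhere,
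$$
\langle\nabla h,\nabla u\rangle=\|\nabla h\|_2^2+\langle\nabla f,\nabla z_-\rangle=\|\nabla h\|_2^2-\int z_-\Delta f.
$$
Therefore
$$
\frac\mu2\sum_i\|\partial_iu\|_\Lambda^2+\|\nabla h\|_2^2\leqslant\frac\mu2\sum_i\|\partial_if\|_\Lambda^2+\int z_-\Delta f.
$$
Now $\Delta f\leqslant Cf^{1-\varepsilon}\leqslant C\mu^{-\varepsilon}(f+\mu)$, while $\int z_-(f+\mu)\leqslant C\mu$ by (5) and (6). □

The next lemma allows us to treat the bright part of the image separately from the dark part, although $\Lambda$ need not be a local operator.

**Lemma 5.** *There are $C>0$ and an integer $N$, depending only on $A$, with the following property. Let $L\geqslant1$, and let $\psi\in C^\infty(\mathbb T)$ be positive with $|\partial^\alpha\psi|\leqslant L\psi$ for $|\alpha|\leqslant N$. Then, for every $g\in H^{2s}$,*
$$
\langle\Lambda g,\psi^2g\rangle\geqslant-CL^N\|g\|_\infty\int\psi^2|g|.
$$

**Proof.** Fix an integer $M>2s$, and take $N\geqslant\max\{2s(M+1),\,d+2s+1\}$. Put $v=\psi g$ and $c_\alpha=\partial^\alpha\psi/(\alpha!\,\psi)$. Regard all functions as periodic functions on $\mathbb R^d$, and write Taylor's formula as
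$$
\psi(y)=\sum_{|\alpha|<M}(y-y')^\alpha c_\alpha(y')\psi(y')+R(y,y').
$$
The gradient of $\log\psi$ is bounded by $CL$, so $\psi\leqslant C\psi(y)$ on $B(y,1/L)$. Hence
$$
|R(y,y')|\leqslant\begin{cases}CL\psi(y)|y-y'|^M,&|y-y'|\leqslant1/L,\\ \psi(y)+CL(1+|y-y'|)^M\psi(y'),&|y-y'|>1/L.\end{cases}
$$

Let $\Lambda_\alpha$ be the operator with symbol $(i\partial)^\alpha\lambda$, whose kernel is $y^\alpha\kappa_0(y)$. Then
$$
\psi\Lambda g=\Lambda v+\sum_{0<|\alpha|<M}\Lambda_\alpha(c_\alpha v)+r,\qquad r(y)=\int_{\mathbb R^d}\kappa_0(y-y')R(y,y')g(y')\,dy'.
$$
This is immediate when $\lambda(\xi)$ is replaced by $\lambda(\xi)\zeta(\xi/n)$. The kernels of these symbols obey the bounds for $\kappa_0$ uniformly in $n$ and converge to $\kappa_0$ away from the origin. Since $M>2s$, dominated convergence gives the formula for $\lambda$.

Pair the formula with $v$. The first term gives $\|v\|_\Lambda^2$. The operators $\Lambda_\alpha$ map $H^{s-1}$ to $H^{-s}$, and $\|c_\alpha\|_{C^M}\leqslant CL^{M+1}$. By interpolation and Young's inequality, the contribution of the sum is bounded in absolute value by
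$$
CL^{M+1}\|v\|_{H^s}^{2-1/s}\|v\|_2^{1/s}\leqslant\|v\|_\Lambda^2+CL^N\|v\|_2^2.
$$
The bounds for $R$ and $\kappa_0$ give $|r(y)|\leqslant CL^N(\psi(y)\|g\|_\infty+\|v\|_1)$. The lemma follows, because $c\|v\|_1^2\leqslant\|v\|_2^2\leqslant\|g\|_\infty\int\psi^2|g|$. □

**Lemma 6.** *We have $\|h\|_1\leqslant C\mu^{1-2\varepsilon}$.*

**Proof.** Let
$$
\tau=\mu^{1-\varepsilon},\qquad\tau'=\mu^{1-2\varepsilon},\qquad\psi=\left(\frac{f+\tau}{f+\tau'}\right)^{1/(2\varepsilon)}.
$$
Then $\psi\leqslant1$. Moreover, $\psi^2\leqslant C\mu$ where $f\leqslant\tau$, and $\psi^2\geqslant c$ where $f\geqslant\tau'$.

Put $\varepsilon'=\varepsilon/(2N^2)$. By definition 2, the quotients $\partial^\alpha f/(f+\tau)$ and $\partial^\alpha f/(f+\tau')$ are $O(\mu^{-\varepsilon'})$. For $|\alpha|\leqslant N$, the function $\partial^\alpha\psi/\psi$ is a polynomial of degree at most $N$ in such quotients. Thus lemma 5 applies with $L=C\mu^{-N\varepsilon'}$. Together with (5) and (6), it gives
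$$
\int\psi^2hu=-\mu\langle\Lambda u+w,\psi^2u\rangle\leqslant C\mu^{1-\varepsilon/2}\int\psi^2|u|\leqslant\frac\tau2\int\psi^2|u|.
$$

At every point we have $\tau\psi^2|u|\leqslant\psi^2hu+C\tau^2$. Indeed, if $|h|\geqslant\tau$, then $\tau|u|\leqslant hu$. If $|h|<\tau<f$, then $u=h$ by (5), so $|u|<\tau$. If $f\leqslant\tau$, then $\psi^2|u|\leqslant C\mu\leqslant C\tau$.

It follows that $\int\psi^2hu\leqslant C\tau^2$, and hence $\int_{\{f\geqslant\tau'\}}h^2\leqslant C\tau^2$. On the remaining set, $h\geqslant-f>-\tau'$. Therefore $\int h_-\leqslant C\tau'$. Since $\|h\|_1=\int h+2\int h_-$, the last bound in (6) completes the proof. □

We can now prove the general upper bound.

**Theorem 7.** *Let $A$ be admissible, $f\in\mathcal F$ and $\varepsilon>0$. Then $\|x_\mu^+(Af)-f\|_2=O(\mu^{\theta-\varepsilon})$ as $\mu\to0$, and*
$$
\mathcal E^+(\delta)=O(\delta^{\gamma-\varepsilon})\quad\text{as }\delta\to0.
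$$
*The latter bound is achieved by $\mu=\delta^{(d+2)/(d+3)}$.*

**Proof.** As in Nash's inequality [11], split the Fourier series of $h$ at a frequency $R\geqslant1$. By lemmas 4 and 6,
$$
\|h\|_2^2\leqslant CR^d\|h\|_1^2+R^{-2}\|\nabla h\|_2^2\leqslant C\mu^{-2\varepsilon}\left(R^d\mu^2+R^{-2}\mu\right).
$$
The choice $R=\mu^{-1/(d+2)}$ gives the first statement. By lemma 3(a), the error for noisy data is at most $C\mu^{\theta-\varepsilon}+\delta/(2\sqrt\mu)$, which gives the second. □

A sign condition on the kernel restores the order of the unconstrained method.

**Theorem 8.** *Let $A$ be admissible with $\kappa\leqslant0$ on $\mathbb T\setminus\{0\}$, and let $f\in\mathcal F$. Then $\|x_\mu^+(Af)-f\|_2=O(\mu)$ and $\mathcal E^+(\delta)=O(\delta^{2/3})$.*

**Proof.** We first show that $w\leqslant C\sqrt f$. Fix an integer $M>2s+d$, a point $y$, and $0<r\leqslant1$. By (3), $\Lambda((1-\zeta_{y,r})f)(y)\leqslant0$. Taylor's formula at $y$ and definition 2 give $|\partial^\alpha f|\leqslant C(f(y)^{3/4}+r^{3M})$ on $B(y,r)$ for $|\alpha|\leqslant M$. Hence
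$$
w(y)\leqslant\Lambda(\zeta_{y,r}f)(y)\leqslant C\|\zeta_{y,r}f\|_{C^M}\leqslant Cr^{-M}\left(f(y)^{3/4}+r^{3M}\right).
$$
Take $r^{4M}=f(y)/\|f\|_\infty$ if $f(y)>0$, and let $r\to0$ otherwise.

Now use (7) with $\tilde u=0$ and $\tilde h=-\mu w$. We have $\tilde x\geqslant f-C\mu\sqrt f\geqslant-C\mu^2$. By (5), the integral of the left-hand side of (7) is $-\mu\|u\|_\Lambda^2\leqslant0$. Thus $\|h\|_2^2\leqslant\mu\|w\|_2\|h\|_2+C\mu^2$, so $\|h\|_2\leqslant C\mu$. Lemma 3(a) with $\mu=\delta^{2/3}$ gives the second statement. □

## 4. Loss of order

This section shows that the exponent of theorem 7 is sharp for every admissible operator not covered by theorem 8. The idea is as follows. Suppose that $z$ rises just above zero at a nondegenerate maximum, and that $x=z_+$ has mass of order $\mu$ there. Then $x$ is a spike of width about $\mu^{1/(d+2)}$, whose $L^2$ norm is of order $\mu^\theta$. We first give a criterion for this situation to occur.

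Fix $0<m\leqslant1$, and let $V(y)=-m|y|^2\zeta(y)$. For a ball $B=B(\bar y,\rho)$ with $0<\rho\leqslant1$, define
$$
\tilde u_B(y)=\rho^{2s}V\Big(\frac{y-\bar y}\rho\Big),\qquad\omega(k)=(\rho^{-2}+|k|^2)^{1/2},\qquad\|v\|_{t,\rho}^2=\sum_k\omega(k)^{2t}|\hat v(k)|^2.
$$

**Lemma 9.** *There are $\eta_0,c>0$, depending only on $d,s,\zeta,m$ and the constants in (2) with $|\alpha|\leqslant1$, with the following property. Let $f\geqslant0$ be smooth, and let $\beta_B\geqslant0$ be supported in $B(\bar y,\rho/4)$ with $\int\beta_B=\rho^d$. Assume that there is a $v\in H^{2s}$ such that*

(a) *$v=u-\tilde u_B$ on $B$, and $\|v\|_{s,\rho}\leqslant\eta_0\rho^{s+d/2}$;*

(b) *$\beta_B-\eta_0\leqslant\Lambda v+x/\mu\leqslant2\beta_B+\eta_0$ on $B$;*

(c) *$|\nabla^2f|\leqslant\eta_0\rho^{2s-2}$ on $B$.*

*Then $\|x\|_{L^2(B)}\geqslant c\rho^{s+d}\mu^\theta$.*

**Proof.** The constants in this proof depend only on the listed quantities. Write $\zeta_r=\zeta_{\bar y,r}$. Then
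$$
|\hat\zeta_r(k)|\leqslant C_Mr^d(1+r|k|)^{-M}\quad\text{for every }M.\tag{9}
$$

*Mass.* For $r\in\{\rho/2,\rho\}$, (a) and (9) give $|\langle\Lambda v,\zeta_r\rangle|\leqslant C\|v\|_{H^s}\|\zeta_r\|_{H^s}\leqslant C\eta_0\rho^d$. Let $B'$ be the closed ball with center $\bar y$ and radius $\rho/2$. Multiplying (b) by $\zeta_r$ and integrating, we find for small $\eta_0$ that
$$
I:=\int_{B'}x\geqslant\tfrac12\mu\rho^d,\qquad\int\zeta_\rho x\leqslant3\mu\rho^d.\tag{10}
$$
The second bound and (b) imply $\|\zeta_\rho\Lambda v\|_1\leqslant C\rho^d$.

*Curvature.* Let $v'=\zeta_\rho v$ and $g=\Lambda v'-\zeta_\rho\Lambda v$. Up to a normalizing factor, $\hat g(k)$ equals $\sum_l(\lambda(k)-\lambda(l))\hat\zeta_\rho(k-l)\hat v(l)$. We have $\omega(k)\leqslant(1+\rho|k-l|)\omega(l)$, and therefore, by (2),
$$
|\lambda(k)-\lambda(l)|\leqslant C|k-l|(1+\rho|k-l|)^{2s-1}\omega(k)^{s-1}\omega(l)^s.
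$$
Young's convolution inequality and (9) yield
$$
\|v'\|_{s,\rho}+\rho\|g\|_{1-s,\rho}\leqslant C\|v\|_{s,\rho}\leqslant C\eta_0\rho^{s+d/2}.
$$
Let $R\geqslant1$. The Cauchy–Schwarz inequality gives
$$
\sum_{|k|\leqslant R/\rho}|k|^2|\widehat{v'}(k)|\leqslant C\eta_0R^{2+d/2}\rho^{2s-2}.
$$
For the other frequencies we use $\lambda(k)|\widehat{v'}(k)|\leqslant C\rho^d+|\hat g(k)|$. Since $2s-2>d$, we have $\Sigma:=\sum_{|k|>R/\rho}|k|^{2-2s}\leqslant C(R/\rho)^{d+2-2s}$, and
$$
\sum_{|k|>R/\rho}|k|^2|\widehat{v'}(k)|\leqslant C\rho^d\,\Sigma+C\Sigma^{1/2}\|g\|_{1-s,\rho}\leqslant C\left(R^{d+2-2s}+\eta_0\right)\rho^{2s-2}.
$$
Put $\sigma=m\rho^{2s-2}$. Choosing first $R$ large and then $\eta_0$ small, we obtain $|\nabla^2v'|+|\nabla^2f|\leqslant\sigma$ on $B'$. On this ball, $z=f+\tilde u_B+v'$ and the Hessian of $\tilde u_B$ is $-2\sigma$ times the identity. Hence all eigenvalues of $\nabla^2z$ are at most $-\sigma$ on $B'$.

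*Concentration.* Let $H>0$ be the maximum of $z$ on $B'$, attained at $y^\circ$. Then $z(y)\leqslant H-\sigma|y-y^\circ|^2/2$ on $B'$. The set $S=\{y\in B':z(y)>0\}$ therefore has measure $|S|\leqslant C(H/\sigma)^{d/2}$. By concavity, $z\geqslant H/2$ on $(y^\circ+S)/2$. Thus $I\geqslant cH|S|\geqslant c\sigma|S|^{1+2/d}$, and
$$
\|x\|_{L^2(B)}^2\geqslant I^2/|S|\geqslant c\,\sigma^{d/(d+2)}I^{2\theta}.
$$
The lemma follows from (10) and $\rho\leqslant1$. □

The second auxiliary result shows that no choice of $\mu$ can compensate for a large error with exact data.

**Lemma 10.** *Let $f\geqslant0$ be smooth and $1/2<\vartheta<1$. Assume that $\|x_\mu^+(Af)-f\|_2\geqslant c_0\mu^\vartheta$ for $0<\mu\leqslant\mu_*$, where $c_0,\mu_*>0$. Then $\mathcal E^+(\delta)\geqslant c\,\delta^{2\vartheta/(2\vartheta+1)}$ for all sufficiently small $\delta$.*

**Proof.** Define $\nu$ by $c_0\nu^{\vartheta+1/2}=\delta$. We construct data for which the error is at least $c\nu^\vartheta$ for all $\mu>0$.

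By lemma 3(a), any data with noise level $\delta$ give an error of at least $c_0\nu^\vartheta/2$ when $\nu\leqslant\mu\leqslant\mu_*$. Moreover, $\mu z=-A^*Ah$ implies $\mu(\|f\|_2-\|h\|_2)\leqslant\|A\|^2\|h\|_2$. The assumption forces $f\neq0$, so $\|h\|_2\geqslant c$ for $\mu\geqslant\mu_*$. By lemma 3(a), this range is covered as well.

It remains to treat $\mu<\nu$. Choose a closed ball $U$ on which $f>0$, and a smooth $\chi\neq0$ supported in the interior of $U$. For a constant $t>0$, let
$$
K=\lceil\nu^{-1/(2s)}\rceil,\qquad\varphi(y)=t\nu^\vartheta\chi(y)\cos(Ky_1).
$$
For small $\delta$ we have $\|\varphi\|_2\geqslant ct\nu^\vartheta$, and $\|\varphi\|_{H^r}\leqslant C_rt\nu^\vartheta K^r$ for every real $r$. Fix $t$ so small that $\|A\varphi\|_2\leqslant\delta$. The function $g=f+\varphi$ is nonnegative for small $\delta$, and it is bounded in $H^s$ since $\vartheta>1/2$. Take $b=Ag$.

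Apply lemma 3(b) to $g$, and write $X=x_\mu^+(b)=Z_+$ with $\mu\Lambda Z+X=g$. The functions $Z$ and $X-g$ have bounded Lipschitz norms, and $\|X-g\|_2\leqslant C\sqrt\nu$. Hence $X\to f$ uniformly as $\delta\to0$, uniformly in $\mu<\nu$. In particular, $Z=X>0$ on $U$ for small $\delta$. Pairing the equation with $\varphi$ gives
$$
\|\varphi\|_2^2=\langle X-f,\varphi\rangle+\mu\langle w,\varphi\rangle+\mu\int_U(X-f)\Lambda\varphi+\mu\int_{\mathbb T\setminus U}(Z-f)\Lambda\varphi.
$$
Here $\mu\|\Lambda\varphi\|_2\leqslant C\|\varphi\|_2$, and $|\Lambda\varphi|\leqslant C\|\varphi\|_2$ outside $U$ by (3). Therefore $\|\varphi\|_2\leqslant C\|X-f\|_2+C\nu$. Since $\vartheta<1$, we obtain $\|X-f\|_2\geqslant c\nu^\vartheta$. □

We now come to the main result. The object in its proof contains a sequence of faint patches, arranged so that for every small $\mu$ one of them is restored as a spike.

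**Theorem 11.** *Let $A$ be admissible, and assume that $\kappa$ is positive at some point of $\mathbb T\setminus\{0\}$. Then there is an $f\in\mathcal F$ such that, for every $\varepsilon>0$,*
$$
\|x_\mu^+(Af)-f\|_2\geqslant\mu^{\theta+\varepsilon}\qquad\text{and}\qquad\mathcal E^+(\delta)\geqslant\delta^{\gamma+\varepsilon}
$$
*for all sufficiently small $\mu$ and $\delta$. In particular, $\mathcal E^+(\delta)/\mathcal E(\delta)\to\infty$ as $\delta\to0$.*

**Proof.** *Step 1: the object.* The Fourier coefficients of $\tilde u_B$ are bounded by $C_Mm\rho^{2s+d}(1+\rho|k|)^{-M}$ for every $M$. Hence $\|\partial^\alpha\Lambda\tilde u_B\|_\infty\leqslant C_\alpha m\rho^{-|\alpha|}$. Fix $m$ so that $|\Lambda\tilde u_B|\leqslant1/2$ for all $B$, and let $\eta_0$ be given by lemma 9.

Let $0<\eta\leqslant1/16$. Its value is specified in step 3 and depends only on $A$, $\zeta$ and $\eta_0$. Choose a smooth $\beta\geqslant0$ supported in $B(0,\sqrt\eta)$ with $\int\beta=1$. Note that $\int\beta|V|\leqslant\eta$.

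Put $P=(2d+4s+2)/d>4$. Take a smooth function that is positive away from the origin and equals $\exp(-|y|^{-1/(2P)})$ near the origin. Add a large multiple of a bump function supported in $\{y\neq0:\kappa(y)>0\}$, and multiply the sum by a suitable positive constant. By (3), this produces an $f_0\in\mathcal F$ with $\Lambda f_0(0)=1$.

For $j\geqslant J$, with $J$ large, define
$$
\bar y_j=(1/j,0,\dots,0),\qquad\rho_j=j^{-P},\qquad B_j=B(\bar y_j,\rho_j),\qquad\mu_j=(1+\eta)^{-j},
$$
$$
\beta_j(y)=\beta((y-\bar y_j)/\rho_j),\qquad g_j=1+\eta+\Lambda\tilde u_{B_j}+\beta_j,\qquad\chi_j=\zeta_{\bar y_j,2\rho_j}.
$$
We write $tB_j$ for $B(\bar y_j,t\rho_j)$. For $i\neq j$,
$$
|\bar y_i-\bar y_j|\geqslant\tfrac12\max\{i^{-2},j^{-2}\},\tag{11}
$$
so the balls $4B_j$ are disjoint. The functions $g_j$ are uniformly bounded and at least $1/2$. As $\mu_j$ decays exponentially, we have $\mu_jg_j\leqslant f_0$ on $4B_j$ when $J$ is large. Set
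$$
f=f_0^{1-\chi_j}(\mu_jg_j)^{\chi_j}\quad\text{on }2B_j\ \ (j\geqslant J),\qquad f=f_0\quad\text{elsewhere}.
$$
Then
$$
f=\mu_jg_j\ \text{ on }B_j,\qquad\mu_jg_j\leqslant f\leqslant f_0\ \text{ on }4B_j.\tag{12}
$$
On $4B_j$, each derivative of $\log f$ is bounded by a power of $j$, whereas $f\leqslant C\exp(-(j/2)^{1/(2P)})$. It follows that all derivatives of $f$ tend to zero at the origin, that $f\in\mathcal F$, and that $f\to f_0$ in $C^\infty$ as $J\to\infty$. In particular, the constants in (6) are uniform for large $J$.

*Step 2: isolating one patch.* Let $\mu_{j+1}<\mu\leqslant\mu_j$. Write $B=B_j$, $\rho=\rho_j$ and $\tilde u=\tilde u_B$. Every positive power of $\mu$ is smaller than any given power of $\rho$ once $j$ is large.

Let $\Omega=B(0,\rho)\cup\bigcup_{i\geqslant J}2B_i$. Outside $\Omega$ we have $f=f_0\geqslant ce^{-\sqrt j}\geqslant\sqrt\mu$ for large $j$. By (5), $|h|\geqslant\min\{|u|,f\}$, so $|u|\leqslant\sqrt\mu+hu/\sqrt\mu$ there. Now (6) gives
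$$
\int_{\mathbb T\setminus\Omega}|u|\leqslant C\sqrt\mu.\tag{13}
$$
Put $D=j^{-2}/8$, $\chi=\zeta_{\bar y_j,4\rho}$ and $\chi'=\zeta_{\bar y_j,D}$, and split
$$
u=\chi u+u'+u'',\qquad u'=(\chi'-\chi)u,\qquad u''=(1-\chi')u.
$$

By (11), $u'$ vanishes on $\Omega$. Hence $\|u'\|_1+\|u'\|_2^2\leqslant C\sqrt\mu$. Lemma 4 shows that $\|u'\|_{H^{s+1}}\leqslant C\rho^{-s-2}\mu^{-\varepsilon'}$ for every $\varepsilon'>0$. Interpolation between $L^2$ and $H^{s+1}$ bounds $\|u'\|_\Lambda$ by a positive power of $\mu$. Furthermore, (3) gives $|\Lambda u'|\leqslant C\rho^{-d-2s}\sqrt\mu$ on $B$. Thus, for large $j$,
$$
\|u'\|_\Lambda^2\leqslant\eta\rho^{2s+d},\qquad|\Lambda u'|\leqslant\eta\ \text{ on }B.\tag{14}
$$

The function $u''$ vanishes on $B(\bar y_j,D/2)$. By (3), (11), (13) and the choice of $P$, we have on $4B$
$$
|\Lambda u''|\leqslant CD^{-d-2s}(\sqrt\mu+\rho^d)+C\sum_{i\geqslant J}i^{2(d+2s)}\rho_i^d\leqslant o(1)+C/J\qquad(j\to\infty),
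$$
with $C$ independent of $J$. Recall that $\Lambda f_0(0)=1$ and that $w\to\Lambda f_0$ uniformly as $J\to\infty$. We can therefore fix $J$ so that, for all large $j$,
$$
|w+\Lambda u''-1|\leqslant\eta\quad\text{on }4B.\tag{15}
$$

*Step 3: the spike.* Define
$$
\tilde h=-\mu(w+\Lambda u''+\Lambda\tilde u),\qquad\tilde x=f+\tilde h,\qquad v=\chi u-\tilde u=\chi(u-\tilde u).
$$
From (12), (15) and $\mu\leqslant\mu_j\leqslant(1+\eta)\mu$ we obtain
$$
|\tilde h|\leqslant2\mu\ \text{ and }\ \tilde x/\mu\geqslant\beta_j\ \text{ on }4B,\qquad\tilde x/\mu\leqslant2\beta_j+4\eta\ \text{ on }B.\tag{16}
$$
Equation (5) becomes
$$
\Lambda v=(\tilde h-h)/\mu-\Lambda u'=(\tilde x-x)/\mu-\Lambda u'.\tag{17}
$$
Pairing (17) with $v$ and using (8) yields
$$
\|v\|_\Lambda^2\leqslant\frac1\mu\int\chi\left(\tfrac14\tilde h^2+\tilde x|\tilde u|\right)+\|u'\|_\Lambda\|v\|_\Lambda.
$$
By (14), (16) and $\int\beta|V|\leqslant\eta$, it follows that $\|v\|_\Lambda^2\leqslant C\eta\rho^{2s+d}$ for large $j$, where $C$ depends only on $d$.

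Since $v$ is supported in $4B$, we have $|\hat v(k)|^2\leqslant C\rho^d\|v\|_2^2$. For small $c$ and $\rho$, the frequencies $|k|\leqslant c/\rho$ thus carry at most half of $\|v\|_2^2$. Hence $\|v\|_2\leqslant C\rho^s\|v\|_{H^s}$, and
$$
\|v\|_{s,\rho}\leqslant C_1\sqrt\eta\,\rho^{s+d/2},
$$
where $C_1$ depends only on $A$. The number $\eta$ in step 1 is chosen so that $C_1\sqrt\eta\leqslant\eta_0$ and $5\eta\leqslant\eta_0$.

Condition (a) of lemma 9 now holds. Condition (b), with $\beta_B=\beta_j$, follows from (14), (16) and (17). Condition (c) holds for large $j$, because $|\nabla^2f|\leqslant C\mu\rho^{-2}$ on $B$. Since $f\leqslant C\mu$ on $B$, the lemma gives
$$
\|h\|_2\geqslant c\,j^{-P(s+d)}\mu^\theta-C\mu.
$$
As $j\leqslant C|\log\mu|$ and $\theta<1$, this proves the first inequality of the theorem. The second follows from lemma 10 with $\vartheta>\theta$ sufficiently close to $\theta$. The last assertion follows from $\gamma<2/3$. □

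## 5. Examples

This section applies the results to a standard family of point spread functions (PSFs). It then shows that the loss of order does not require a complicated object.

**Bessel blur.** Let $A=(I-\Delta)^{-s/2}$ with $s>1+d/2$. This operator is admissible and has a positive PSF. Away from the origin,
$$
\kappa_0(y)=\frac1{\Gamma(-s)}\int_0^\infty t^{-s-1}(4\pi t)^{-d/2}e^{-t-|y|^2/(4t)}\,dt.
$$
For $s<0$ this is the usual heat kernel representation of $(I-\Delta)^s$. It extends to all $s$, since both sides are entire in $s$ when tested against a smooth function with compact support away from the origin.

Consequently, $\kappa>0$ when $s$ is not an integer and $\lfloor s\rfloor$ is odd, and $\kappa\leqslant0$ otherwise. The same parity appears in the failure of the maximum principle for higher powers of the Laplacian [14]. For $d=2$, theorems 7, 8 and 11 give the following orders on $\mathcal F$.

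| Order of the blur | Unconstrained | Constrained |
|---|---|---|
| $s\in(2,3]\cup[4,5]\cup[6,7]\cup\cdots$ | $2/3$ | $2/3$ |
| $s\in(3,4)\cup(5,6)\cup\cdots$ | $2/3$ | every order below $3/5$, and none above |

Since $\gamma\to1/2$ as $d\to\infty$, this family also settles a question about general operators. For every $t>1/2$ there are a compact operator $A$ and a nonnegative $f\in\bigcap_{\nu>0}\mathcal R((A^*A)^\nu)$ such that $\mathcal E^+(\delta)/\delta^t\to\infty$.

**A bump on a black background.** For integer $s$, Bessel blur causes no loss of order. An arbitrarily small change of the PSF can destroy this property, even for a single bump.

**Proposition 12.** *Let $s>1+d/2$ be an integer. There are admissible operators $A$, whose PSFs are positive and differ uniformly by arbitrarily little from that of $(I-\Delta)^{-s/2}$, with the following property. For some multiple $f$ of a standard bump function, some ball $B$ disjoint from $\operatorname{supp}f$, and all sufficiently small $\mu$ and $\delta$,*
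$$
\|x_\mu^+(Af)\|_{L^2(B)}\geqslant c\mu^\theta,\qquad\mathcal E^+(\delta)\geqslant c\,\delta^\gamma.
$$

**Proof.** Let $\Lambda_0=(I-\Delta)^s$, $B=B(0,1)$ and $m=1$, so that $\tilde u_B=V$. For a small $\eta>0$, take an even $\beta$ as in the proof of theorem 11. Let $y^*=(\pi,\dots,\pi)$, and let $Q$ be convolution with the smooth even function
$$
y\mapsto-(\Lambda_0V+\beta+2\eta)(y+y^*).
$$
Its multiplier $q(k)$ is real, even and rapidly decreasing. Put
$$
\lambda(\xi)=(1+|\xi|^2)^s+t\sum_kq(k)\zeta(\xi-k),\qquad\Lambda=\Lambda_0+tQ,\qquad A=\Lambda^{-1/2}.
$$
For sufficiently small $t>0$, depending on $\eta$, the operator $A$ is admissible, and the constants in (2) with $|\alpha|\leqslant1$ can be taken independent of $\eta$ and $t$. The same then holds for $\eta_0$ in lemma 9. The PSF differs from the periodic Bessel kernel by $O(t)$ uniformly. It is positive for small $t$, since that kernel has a positive lower bound.

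Let $f_1$ be a multiple of a standard bump function, centered at $y^*$, with radius less than one and integral one. Take it so narrow that $|Qf_1+\Lambda_0V+\beta+2\eta|\leqslant\eta/2$. Require also that $t|QV|\leqslant\eta/2$, and set $f=f_1/t$. With $\tilde h=-\mu(w+\Lambda V)$ we have
$$
\tilde x=f+\tilde h=f-\mu\Lambda_0f+\mu(\beta+r),\qquad\eta\leqslant r\leqslant3\eta.
$$
Because $\Lambda_0$ is a differential operator, $|\Lambda_0f|\leqslant C\sqrt f$. Hence $f-\mu\Lambda_0f\geqslant-C\mu^2$, and $\tilde x\geqslant0$ on $\mathbb T$ for small $\mu$.

The function $v=u-V$ satisfies $\Lambda v=(\tilde h-h)/\mu=(\tilde x-x)/\mu$. On $B$ we have $f=0$ and $\Lambda v+x/\mu=\beta+r$. By (8),
$$
\|v\|_\Lambda^2\leqslant O(\mu)+\int(\beta+3\eta)|V|\leqslant C_2\eta
$$
for small $\mu$, with $C_2$ depending only on $d$. If $\eta$ was chosen small enough, lemma 9 applies with $\rho=1$ and gives the first inequality. Since $f=0$ on $B$, lemma 10 with $\vartheta=\theta$ gives the second. □

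## 6. Conclusions

We have determined the order of convergence that a correct nonnegativity constraint can cost in ℓ₂–ℓ₂ deblurring, for admissible operators and objects in $\mathcal F$. The order $2/3$ is retained for all these objects if and only if the kernel of $(A^*A)^{-1}$ is nonpositive away from the origin. In every other case the critical order is $(d+4)/(2d+6)$. There are then objects for which setting the negative values of the unconstrained solution to zero is asymptotically more accurate, for worst-case noise, than solving the constrained problem with any value of $\mu$.

The results concern the continuous problem with $p=q=2$ in the limit of small noise. They do not contradict the improvements observed in [1] for $q=0.1$ on fixed grids. We have not determined the sharp order for $s\leqslant1+d/2$, for objects outside $\mathcal F$, such as those with zeros of finite order, or for other values of $p$ and $q$.
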